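# WHEN STATIONARY POLICIES SUFFICE FOR TEMPORAL-LOGIC REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous-control methods for Linear Temporal Logic (LTL) usually train a stationary policy on the product of the environment and an automaton. This restriction is lossless in finite MDPs. In infinite MDPs, every finite-memory policy can fail almost surely at a task of value one. We prove that the loss is confined to behaviors that postpone acceptance without bound. Whatever satisfaction probability a history-dependent policy earns on runs where acceptance stays uniformly reachable, a stationary policy earns up to an arbitrarily small error. The result holds for Büchi, parity, Rabin, and Muller conditions on Borel state spaces, with either finitely many actions or compact actions and setwise continuous transitions. For bounded transition densities, it gives an exact formula for the stationary value. Uniform reachability cannot be replaced by bounded mean waiting times, or by any unbounded growth rate. For policies with a clock, we also find a sharp threshold, at waiting times of about $\sqrt t$, below which cloning state–action statistics preserves Büchi satisfaction.

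## 1 INTRODUCTION

Reinforcement learning (RL) with LTL objectives starts from a reduction. The formula is compiled into an automaton, the automaton state is appended to the physical state, and a stationary policy is trained on the product (Sickert et al., 2016; Hahn et al., 2019; Voloshin et al., 2023). In a finite environment the automaton supplies all the memory that is needed. In an infinite environment it does not, and even one recurrence requirement can demand infinite memory (Kiefer et al., 2017; 2019). No choice of reward can recover what the policy class has already lost.

The analysis of RACE (Anonymous, 2026) brings this issue into focus. It targets continuous control and measures optimality within a class of stationary policies. It also uses two notions of timely acceptance: uniform finite-horizon reachability (its Theorem 2) and bounded mean waiting time (its assumption B1). Both are imposed on policies that are already stationary. We ask whether either notion justifies stationarity itself. If some policy, with unlimited memory, performs the task in a timely way, can a stationary policy perform the task?

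We show that the answer is yes for uniform reachability and no for bounded mean waiting time. The positive result does not require the comparison policy to be optimal, to succeed almost surely, or to mix. The difficulty is that each attempt to reach acceptance may carry risk. A stationary policy cannot remember that it has just made an attempt, so it may repeat attempts until the risks add up to certain failure.

Our construction first clones the comparison policy from its pooled state–action occupancy. The clone inherits safety but can lose recurrence. We restore recurrence by mixing in progress actions, with weights chosen to make a bounded potential a martingale until acceptance. Each progress action then spends a fixed amount of variance. This bounds the expected number of attempts, although the policy cannot count them.

## 2 RELATED WORK

In finite MDPs, stationary randomized policies suffice for every Muller objective (Chatterjee et al., 2004), and LTL objectives can be learned in the limit (Le et al., 2024). In infinite MDPs, stationary policies remain adequate for reachability from a given initial distribution (Ornstein, 1969; Frid, 1970). Recurrence is different. In countable MDPs, optimal Büchi policies can be chosen stationary when they exist, but near-optimal ones may need infinite memory. Parity objectives may need it even for almost-sure success (Kiefer et al., 2017). A clock suffices when there are finitely many states (Hill, 1979), while general countable Büchi MDPs need a clock and one more bit (Kiefer et al., 2019). Bounded waiting gives memoryless Büchi strategies on infinite graphs without randomness (Chatterjee & Fijalkow, 2013), where risk cannot accumulate. Abate et al. (2026) derive certificates for a given satisfying policy on general state spaces. We know of no earlier result that removes memory from suboptimal recurrent behavior on general Borel spaces.

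Our proofs use several classical ideas. Time-indexed cloning is due to Derman & Strauch (1966). A stationary clone has at most, and sometimes less than, the original total occupancy (Feinberg & Sonin, 1996; Altman, 1999). Fixing a policy on growing sets, and amplifying its failure probability before optimizing elsewhere, follow Ornstein (1969). Kiefer et al. (2021) use transience to reduce memory. The potential in Sec. 4.3 is an envelope of Snell (1952). Our energy estimates are related to the recurrence criterion of Nash-Williams (1959) and to the square-root bound for lifted chains of Chen et al. (1999).

## 3 BACKGROUND AND PROBLEM SETUP

### 3.1 ACCEPTANCE CONDITIONS

Let $X$ be a standard Borel space. For Borel $F\subseteq X$, let $\mathrm{Inf}(F)$ be the event that a run $(x_t)_{t\ge0}$ visits $F$ infinitely often, and let $\mathrm{Fin}(F)$ be its complement.

**Definition 1 (Objective).** An objective is a finite union of *clauses*,

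$$\Phi=\bigcup_{j=1}^{J}\Big(\mathrm{Fin}(K_j)\cap\bigcap_{F\in\mathcal F_j}\mathrm{Inf}(F)\Big),\tag{1}$$

where $K_j$ is Borel and $\mathcal F_j$ is a finite nonempty family of Borel *targets*.

This form includes Büchi, parity, Rabin, and Muller conditions. It therefore covers every LTL formula after taking the product with a deterministic automaton. The limit-deterministic product used by RACE has $\Phi=\mathrm{Inf}(F)$. Disabled automaton actions can be treated as copies of an enabled action.

### 3.2 PRODUCT MDP AND POLICIES

The MDP has an action space $A$, a Borel kernel $P(\cdot\mid x,a)$, and an initial law $\mu_0$. Write $Pu(x,a)=\int u(y)P(dy\mid x,a)$.

**A1 (Compact actions).** $A$ is compact metric, and $a\mapsto Pu(x,a)$ is continuous for every $x$ and every bounded Borel $u$.

No continuity in the state is required. A1 holds for arbitrary dynamics when $A$ is finite. It also holds for dynamics that are continuous in a compact action and perturbed by additive noise with a density.

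A policy $\sigma$ is a sequence of Borel kernels from histories to actions. It is *stationary* if it uses one kernel $\pi(\cdot\mid x_t)$ at all times. A *finite-memory* policy also consults and updates a finite-valued variable, by time-independent Borel rules. Put

$$B(\sigma)=\Pr\nolimits_\sigma(\Phi),\qquad B^*=\sup_{\pi\text{ stationary}}B(\pi).$$

Let $\mathcal H_t$ be the history through $x_t$, and define

$$W_t^F=\inf\{k\ge0:x_{t+k}\in F\},\qquad q^F_{t,L}=\Pr\nolimits_\sigma(W_t^F\le L\mid\mathcal H_t).$$

**Definition 2 (Uniform reachability).** A target $F$ is *uniformly reachable* along a run if $\liminf_t q^F_{t,L}>0$ for some finite $L$. Let $U(\sigma)$ be the probability that, for some $j$, $\mathrm{Fin}(K_j)$ holds and every target in $\mathcal F_j$ is uniformly reachable.

Both $L$ and the lower limit may depend on the run. Lévy's zero–one law gives

$$\Pr\nolimits_\sigma\Big(\exists j:\ \mathrm{Fin}(K_j)\text{ and }\sup_tW_t^F<\infty\text{ for all }F\in\mathcal F_j\Big)\le U(\sigma)\le B(\sigma).$$

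Thus $U$ counts all satisfying runs with bounded waiting times. It also allows unbounded random waits, as when an attempt with a fixed success probability is repeated.

## 4 REMOVING MEMORY FROM RECURRENT BEHAVIOR

### 4.1 MAIN RESULTS

**Stationary policies.** Our main result compares the stationary class with all policies.

**Theorem 1 (Uniform reachability makes memory unnecessary).** *Assume A1. For every objective (1), every history-dependent policy $\sigma$, and every $\varepsilon>0$, there is a stationary policy $\pi$ with*

$$B(\pi)\ge U(\sigma)-\varepsilon .$$

Any guarantee relative to $B^*$ is therefore also a guarantee relative to $\sup_\sigma U(\sigma)$.

The theorem can remove the automaton as well. RACE's running task $\mathsf{GF}(y\wedge\mathsf{XF}(g\wedge\mathsf{XF}r))\wedge\mathsf G\neg b$ is equivalent to $\mathsf{GF}y\wedge\mathsf{GF}g\wedge\mathsf{GF}r\wedge\mathsf G\neg b$. Once unsafe states are made absorbing, this has form (1) on the physical state space. Under A1, the resulting controller needs only the current physical state.

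**An exact formula.** With bounded densities, Definition 2 describes precisely what stationary policies can achieve.

**Corollary 1.** *Assume A1, and suppose $P(\cdot\mid x,a)\le\nu(\cdot)$ for one finite measure $\nu$ and all $x,a$. Then*

$$B^*=\sup_{\sigma\text{ finite-memory}}B(\sigma)=\sup_{\sigma}U(\sigma).$$

**Policies with a clock.** Now let $\Phi=\mathrm{Inf}(F)$. The *time-indexed clone* $\bar\sigma$ of $\sigma$ draws its action at time $t$ from the conditional law of $a_t$ given $x_t$ under $\sigma$. Partition time into consecutive windows $I_k$ of lengths $L_k$, and let $p_k$ be the probability that $\sigma$ visits $F$ during $I_k$.

**Theorem 2 (Sharp threshold for cloning).**

1. *If $\sum_k1/L_k=\infty$, then $B(\bar\sigma)\ge\liminf_kp_k$ in every MDP with standard Borel state and action spaces.*
2. *If $\sum_k1/L_k<\infty$, then for every $\eta\in(0,1)$ there are such an MDP and a policy with $p_k=1$ for all large $k$ and $B(\bar\sigma)=\eta$.*

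Waiting times of order $\sqrt t$ always survive cloning, while those of order $t^{1/2+\delta}$ need not. RACE's assumption B1 requires $\mathbb E_\sigma[W^F_t\mid\Phi]\le R$ for all $t$. Taking $L_k=k$ and applying Markov's inequality gives $B(\bar\sigma)\ge B(\sigma)$ under B1. Section 5 shows that the clock cannot be dropped from this conclusion.

### 4.2 CLONING A SAFE BASE POLICY

The core of Theorem 1 concerns one clause. A *controlled process* is a sequence $(x_t,a_t)$ with a filtration $(\mathcal H_t)$ such that $x_t$ and $a_{t-1}$ are $\mathcal H_t$-measurable, and $x_{t+1}$ has law $P(\cdot\mid x_t,a_t)$ given $(\mathcal H_t,a_t)$.

**Proposition 1 (One clause).** *Assume A1. Fix a controlled process, Borel sets $K,F_1,\dots,F_d$, an integer $L\ge1$, and $c\in(0,1]$. Let*

$$E=\{x_t\notin K\text{ and }q^{F_i}_{t,L}\ge c\text{ for all }t\text{ and }i\}.$$

*For every $\varepsilon\in(0,1)$, some stationary policy with the same initial law avoids $K$ and visits every $F_i$ infinitely often with probability at least $\Pr(E)-4\varepsilon$.*

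We give the construction here and the proofs in Appendix A.

**Reduction to transient behavior.** A run in $E$ either enters a region where success is certain or eventually leaves every set of a fixed exhaustion.

**Lemma 1.** *There are a Borel set $Z$, Borel sets $X_n\uparrow X\setminus Z$, and a stationary policy $\pi_Z$ with the following properties. From every state of $Z$, the policy $\pi_Z$ almost surely stays in $Z$, avoids $K$, and visits each $F_i$ infinitely often. Almost surely on $E$, each $X_n$ is visited finitely often.*

Replace $Z$ by a deterministic ray $z_1\to z_2\to\cdots$, redirecting all mass that enters or starts in $Z$ to $z_1$. Put the ray in every $F_i$ and outside $K$, and add $z_1,\dots,z_n$ to $X_n$. We keep the notation and the original event $E$. The replacement can only increase the probabilities $q^{F_i}_{t,L}$, and now $X_n\uparrow X$.

Also add an action $\mathsf{stop}$ that leads to an absorbing failure state $\bot\notin X$. A run *survives* if it never plays $\mathsf{stop}$. It suffices to construct a policy in this modified model. In the original model, we then use $\pi_Z$ on $Z$ and replace $\mathsf{stop}$ by any fixed action.

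**Pooled cloning.** Choose $N_n$ so that the probability that $E$ holds and $X_n$ is visited more than $N_n$ times is at most $\varepsilon2^{-n}$, for $n\ge1$. Let $\zeta$ be the first time at which $x_t\in K$, or some $q^{F_i}_{t,L}<c$, or some $X_n$ has been visited more than $N_n$ times. Play $\mathsf{stop}$ at time $\zeta$. This *stopped process* survives with probability at least $\Pr(E)-\varepsilon$. On $\{t\le\zeta\}$, it satisfies

$$\Pr(\text{visit }F_i\text{ or stop during }[t,t+L]\mid\mathcal H_t)\ge c.\tag{2}$$

Its occupancy measure $M=\mathbb E\sum_{t\le\zeta}\delta_{(x_t,a_t)}$ has a state marginal $m$ with $m(X_n)\le N_n+1$. Since $m$ is $\sigma$-finite, we can disintegrate

$$M(dx,da)=m(dx)\,\bar\pi(da\mid x),$$

choosing $\bar\pi(\mathsf{stop}\mid x)=1$ on $K$. We call $\bar\pi$ the *base policy*. Let $\bar P$ be its substochastic transition kernel on $X$, and put $s(x)=\bar\pi(\mathsf{stop}\mid x)$.

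**Lemma 2.** *From the initial law, $\bar\pi$ survives with probability at least $\Pr(E)-\varepsilon$. It almost surely visits any given set of finite $m$-measure finitely often. If $m(D)<\infty$, then the risk*

$$r(x)=\Pr\nolimits_{\bar\pi,x}(\text{visit }D\text{ or stop at some time }t\ge0)$$

*has finite energy:*

$$\int m(dx)\,\bar P(x,dy)\,\big(r(y)-r(x)\big)^2<\infty.\tag{3}$$

The base policy need not be recurrent. For example, consider a walk on $\mathbb N$ that accepts on downward moves and descends from $n+1$ to $n$ exactly $(n!)^2$ times before moving on. Its waiting times are bounded. Its clone descends from $n$ with probability at most $1/n^2$ and accepts only finitely often.

### 4.3 RESTORING RECURRENT ACCEPTANCE

Fix a target $F=F_i$, a set $D$ with $m(D)<\infty$, its risk $r$, and $\eta\in(0,1)$. The set $D$ will contain all earlier repairs. Put

$$\theta=\frac{c}{2L},\qquad\kappa=(\theta/2)^L .$$

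These constants do not depend on $D$ or $\eta$.

**Low-risk stages.** Let $O_n=X_n\cap\{r<\eta\}$ and $C^n_0=F\cap O_n$. For $0\le k<L$, define

$$A^n_k(x)=\{a\ne\mathsf{stop}:\ (Pr)(x,a)<\eta,\ P(C^n_k\mid x,a)>\theta\},$$

$$C^n_{k+1}=C^n_k\cup\{x\in O_n:\ \bar\pi(A^n_k(x)\mid x)>0\}.$$

From $C^n_L$ there is a short, low-risk route to $F$. The energy bound implies that the base policy meets such routes, even when it does not follow them.

**Lemma 3.** *The sets $C^n_L$ increase with $n$. From the initial law, almost every surviving run of $\bar\pi$ enters their union.*

**Mixing weights.** Fix $n$ and put $G=C_L^n$. This set has finite $m$-measure and is disjoint from $D\cup K$, where $r=1$. For $x\in G$, let $k(x)$ be the least $k$ with $x\in C^n_k$. Set $\varphi(x)=(\theta/2)^{k(x)}$ on $G$, and $\varphi=0$ elsewhere.

For $x\in G\setminus F$, let $\rho(\cdot\mid x)$ be $\bar\pi(\cdot\mid x)$ conditioned on $A^n_{k(x)-1}(x)$. Its transition kernel $Q$ satisfies

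$$Q\varphi\ge2\varphi\ge\varphi+\kappa,\qquad Qr\le\eta\qquad\text{on }G\setminus F.\tag{4}$$

Let $f$ be the least nonnegative solution of $f=\max(\varphi,\bar Pf)$, obtained by iteration from zero. Define

$$\pi^G=(1-p)\bar\pi+p\rho,\qquad p=\frac{\varphi-\bar Pf}{Qf-\bar Pf}\ \text{ on }(G\setminus F)\cap\{\varphi>\bar Pf\},\tag{5}$$

with $p=0$ elsewhere. By (4), $0\le p<1$. We call a step that draws from $\rho$ a *progress step*.

**Lemma 4.** *Under $\pi^G$, the following hold.*

1. *From every state, the expected number of progress steps is at most $\kappa^{-2}$.*
2. *From $x\in G$, the probability of ever visiting $D$ or stopping is at most $2\eta\kappa^{-2}$.*
3. *If $x\in G$ and $\bar\pi$ from $x$ almost surely visits $G$ finitely often, then $F\cap G$ is reached from $x$ with probability at least $\kappa$.*

One repair thus buys a fixed chance of acceptance at an arbitrarily small risk. We make repairs on disjoint sets, cycling through the targets, with summable risks. This proves Proposition 1. A final lemma removes the initial phase and the choice between clauses.

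**Lemma 5.** *Assume A1. Suppose that, from a fixed time $T$ onward, a controlled process follows one of finitely many stationary policies, chosen according to $\mathcal H_T$. For every $\varepsilon>0$, one stationary policy with the same initial law satisfies $\Phi$ with probability at least $\Pr(\Phi)-\varepsilon$.*

## 5 COUNTEREXAMPLES

Both examples are countable Büchi MDPs with two actions, so A1 holds.

**Weaker waiting-time assumptions.** Neither B1 nor slow growth can replace uniform reachability.

**Proposition 2.** *Let $w:\{0,1,\dots\}\to\{1,2,\dots\}$ be nondecreasing and unbounded. There is an MDP in which every finite-memory policy has $B=0$, while for each $\varepsilon\in(0,1)$ some policy has $B\ge1-\varepsilon$, satisfies B1, and has $W^F_t\le w(t)$ for all large $t$ on satisfying runs.*

*Proof.* Put $j(0)=1$ and $j(k+1)=\min\{j(k)+1,w(k+1)\}$. The process starts at ladder state $1$. At state $i$, it can climb to $i+1$ or gamble. A gamble fails permanently with probability $2^{-i}/|\{k:j(k)\le i\}|$, and otherwise enters an accepting state $b_i$. At each step, $b_i$ returns to $1$ with probability $2^{-i}$ and otherwise loops.

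A satisfying run almost surely returns to $1$ infinitely often. Under a finite-memory policy, some memory value then recurs at state $1$. From any such pair, a return requires a gamble, so failure has positive probability. Hence each pair is transient and $B=0$.

Now fix $I\ge2$, and in round $k\ge0$ gamble at level $\max\{I,j(k)\}$. The total risk is at most $2^{1-I}$, and $W^F_t\le\max\{I,w(t)\}$ on satisfying runs. A noninitial round at level $i$ is entered from $b_{i-1}$ or $b_i$. Such a round therefore starts at any given time with probability at most $2^{1-i}$, and it spends $i$ steps on the ladder. Consequently $\mathbb E[W_t^F\mathbf 1_\Phi]\le I+\sum_ii^22^{1-i}=I+12$ for all $t$. □

**Uniform reachability cannot be retained.** The stationary policy in Theorem 1 may have to wait longer and longer. In particular, one cannot prove Theorem 1 by constructing a policy that meets RACE's uniform condition.

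**Proposition 3.** *For every $\varepsilon>0$, there is an MDP in which some policy has $\sup_tW^F_t\le2$ with probability at least $1-\varepsilon$, while $U(\pi)=0$ for every stationary $\pi$.*

*Proof.* For each $N\ge N_0\ge2$, put $\lambda=N^{-3}$ and run $\lambda^{-N}$ rounds, each on fresh states. A round starts at position $n\in\{0,\dots,N\}$ with probability proportional to $\lambda^{N-n}$. The normalizer lies in $[1,2]$. The policy can skip to $n+1$ or pay, and it must pay at $N+1$. Paying at $n$ fails with probability $\lambda^n$. Otherwise it enters an accepting state, followed by the next round.

Skipping once and then paying has risk at most $(N+1)\lambda^{N+1}$ per round. The total risk is at most $\sum_{N\ge N_0}(N+1)N^{-3}$, which is below $\varepsilon$ for large $N_0$.

Fix a stationary $\pi$, $L\ge1$, and $c\in(0,1]$. Call a state *slow* if $\pi$ accepts from it within $L$ steps with probability below $c$. Consider a round with $N>L$. If position $0$ is slow, the round starts at a slow state with probability at least $\lambda^N/2$. Otherwise $\pi$ pays with probability at least $c/L$ at some $n<L$, so the round fails with probability at least $c\lambda^N/(2L)$. These bounds have infinite sum over the rounds. By conditional Borel–Cantelli, almost every run fails or visits slow states infinitely often. Taking all $L$ and rational $c$ gives $U(\pi)=0$. □

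## 6 CONCLUSION

Under A1, stationary policies match the satisfaction probability of every uniformly reachable behavior, however much memory that behavior uses. With bounded densities, this is an exact description of their value. Bounded mean waiting time does not suffice for stationary policies, but it does suffice for Büchi objectives once a clock is available.

**Limitations and future work.** These results concern what a policy class can achieve, and they give no sample-complexity bound. The stationary policy is randomized, depends on the initial law, and is only guaranteed to be Borel. Deterministic dynamics with a continuum of actions generally violate A1. For them, Theorem 1 applies to any finite library of stationary controllers, regarded as actions. Finally, Theorem 2 is sharp for cloning. We have not determined the corresponding threshold for the best time-indexed policy.

## A PROOFS OF THEOREMS

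We use four standard facts. F1 and F2 are in Williams (1991), and F3 is Theorem 18.19 of Aliprantis & Border (2006).

**F1 (Lévy's law).** If $Y$ is bounded and $\mathcal H_\infty$-measurable, then $\mathbb E[Y\mid\mathcal H_t]\to Y$ almost surely. Hence, if such variables $Y_t$ are uniformly bounded, then $\mathbb E[Y_t\mid\mathcal H_t]\to0$ almost surely on $\{Y_t\to0\}$. To see this, apply the law to $\sup_{t\ge n}|Y_t|$.

**F2 (Conditional Borel–Cantelli).** If $(\mathcal G_k)$ is a filtration and $S_k\in\mathcal G_{k+1}$, then $S_k$ occurs infinitely often almost surely on $\{\sum_k\Pr(S_k\mid\mathcal G_k)=\infty\}$.

**F3 (Measurable maximum).** Maximize a function that is Borel in $x$ and continuous in $a$ over a measurable family of nonempty compact action sets. The maximum is Borel, the maximizers again form such a family, and there is a Borel maximizing selector.

**F4 (Variance budget).** A $[0,1]$-valued submartingale $(Y_t)$ satisfies $\sum_t\mathbb E(Y_{t+1}-Y_t)^2\le1$, because each term is at most $\mathbb EY_{t+1}^2-\mathbb EY_t^2$. Passing to $1-Y_t$ gives the same bound for supermartingales.

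### A.1 THE BASE POLICY

**Proof of Lemma 1.** For bounded Borel $u\ge0$, define penalized reachability values

$$\Lambda^u_{i,0}=\mathbf 1_{F_i},\qquad\Lambda^u_{i,k+1}(x)=\max\Big\{\mathbf 1_{F_i}(x),\ \max_aP(\Lambda^u_{i,k}-u)(x,a)\Big\}.$$

They are Borel by F3, take values in $[0,1]$, and are nonincreasing in $u$. Induction on $k$ gives

$$q^{F_i}_{t,k}\le\Lambda^u_{i,k}(x_t)+\sum_{j=1}^k\mathbb E[u(x_{t+j})\mid\mathcal H_t].\tag{6}$$

Set $u_0=\mathbf 1_K$ and

$$u_{n+1}=2u_n+\min_aPu_n(\cdot,a)+\sum_{i=1}^d\big(c-\Lambda^{u_n}_{i,L}\big)^+ .$$

Each $u_n$ is bounded. We claim that $u_n(x_t)\to0$ almost surely on $E$. This is clear for $n=0$. If it holds for $n$, then F1 gives $\mathbb E[u_n(x_{t+j})\mid\mathcal H_t]\to0$ on $E$ for each $j$. The case $j=1$ controls the second term of $u_{n+1}$, and (6) controls the third.

Let $Z=\bigcap_n\{u_n=0\}$ and $X_n=\{u_n\ge1/n\}$ for $n\ge1$. Then $X_n\uparrow X\setminus Z$, and each $X_n$ is visited finitely often on $E$. Moreover $Z\cap K=\emptyset$, and $u_n\uparrow\infty$ outside $Z$.

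For $x\in Z$, put $A_Z(x)=\{a:P(Z\mid x,a)=1\}$. This is the intersection of the nested nonempty compact sets $\{a:Pu_n(x,a)=0\}$, so it is nonempty. It is a measurable family by F3, being the set of maximizers of $P(Z\mid x,\cdot)$.

Let $\Lambda_{i,k}=\lim_n\Lambda^{u_n}_{i,k}$. Then $\Lambda_{i,L}\ge c$ on $Z$. Suppose $x\in Z\setminus F_i$ and $\Lambda_{i,k+1}(x)>0$. The sets

$$\{a:\ P(\Lambda^{u_n}_{i,k}-u_n)(x,a)\ge\Lambda_{i,k+1}(x)\}$$

are nested, nonempty, and compact. A common element $a$ satisfies $Pu_n(x,a)\le1$ for all $n$, so $a\in A_Z(x)$. It also satisfies $P\Lambda_{i,k}(x,a)\ge\Lambda_{i,k+1}(x)$.

For each $i\le d$ and $k<L$, choose a Borel maximizer of $P\Lambda_{i,k}(x,\cdot)$ over $A_Z(x)$. Let $\pi_Z$ choose uniformly among these $dL$ selectors. It stays in $Z$. By induction, it reaches $F_i$ within $k\le L$ steps with probability at least $(dL)^{-k}\Lambda_{i,k}(x)$. For $k=L$, this is at least $c(dL)^{-L}$ throughout $Z$. F2 now gives infinitely many visits to each $F_i$. □

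**Proof of Lemma 2.** Let $\mu$ be the initial law. The definition of $M$ gives

$$m=\mu+m\bar P,\qquad\int s\,dm=\Pr(\zeta<\infty).$$

Iterating the first identity yields $\sum_t\mu\bar P^t\le m$. Thus the base policy stops with probability at most $\Pr(\zeta<\infty)$, and its expected number of visits to a set $N$ is at most $m(N)$.

For (3), let $\tau$ be the first time the base policy is in $D$ or plays $\mathsf{stop}$. For $\beta\in(0,1)$, put $r_\beta(x)=\mathbb E_x[\beta^\tau]$, and let $b=\mathbf 1_D+s\in L^1(m)$. Then $r_\beta\le b+\beta\bar Pr_\beta$. Iterating this inequality and using $m\bar P\le m$ gives $\int r_\beta\,dm\le(1-\beta)^{-1}\int b\,dm$. Since $0\le r_\beta\le1$, all the integrals below are finite. Expanding the square and using $m\bar P\le m$ again,

$$\int m(dx)\bar P(x,dy)\big(r_\beta(y)-r_\beta(x)\big)^2\le2\int r_\beta\,(r_\beta-\bar Pr_\beta)\,dm\le2\int b\,dm .$$

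Let $\beta\uparrow1$ and apply Fatou's lemma. □

### A.2 ONE REPAIR

**Proof of Lemma 3.** By induction on $k$ and continuity of measures from below, the sets $C^n_k$ increase to sets $C_k$. These satisfy the same recursion with $O=\{r<\eta\}$ in place of $O_n$.

Put $\delta=\eta/(L+1)$. Call a time $t$ of the stopped process *exceptional* if $t=\zeta$, or if $t<\zeta$ and

$$|r(x_{t+1})-r(x_t)|>\delta\quad\text{or}\quad|(Pr)(x_t,a_t)-r(x_t)|>\delta .$$

The integral in (3) equals $\mathbb E\sum_{t<\zeta}(r(x_{t+1})-r(x_t))^2$. By the Chebyshev and Jensen inequalities, the number $\mathcal E$ of exceptional times has finite expectation.

Let $N=\{r<\delta\}\setminus C_L$. We show that $m(N)<\infty$. Suppose that $t\le\zeta$, that $x_t\in N$, and that no time in $[t,t+L]$ is exceptional. Then $x_{t+j}\in O$ for $j\le L$, and $(Pr)(x_{t+j},a_{t+j})<\eta$ for $j<L$. If also $x_{t+k}\in F$ for some $k\le L$, then the statement $x_{t+j}\in C_{L-j}$ is false at $j=0$ and true at $j=k$. Hence, for some $j<L$,

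$$x_{t+j}\in O\setminus C_{L-j},\qquad(Pr)(x_{t+j},a_{t+j})<\eta,\qquad x_{t+j+1}\in C_{L-j-1}.$$

By the definition of $C_{L-j}$, $M$-almost every non-stopping pair that satisfies the first two conditions has $P(C_{L-j-1}\mid x,a)\le\theta$. The stopped process almost surely never uses a pair from a given $M$-null set. Each of the $L$ displayed events therefore has conditional probability at most $\theta$. By (2), on $\{t\le\zeta,\ x_t\in N\}$,

$$\Pr(\text{some time in }[t,t+L]\text{ is exceptional}\mid\mathcal H_t)\ge c-L\theta=c/2 .$$

Taking expectations and summing over $t$ gives $(c/2)\,m(N)\le(L+1)\,\mathbb E\mathcal E<\infty$.

By Lemma 2, a base run almost surely visits $D$ and $N$ finitely often. If it survives, then $r(x_t)\to0$ by F1. It therefore eventually stays in $\{r<\delta\}\setminus N\subseteq C_L$. □

**Proof of Lemma 4.** Extend $f(\bot)=0$ and $r(\bot)=1$. By (5), the mean of $f(x_{t+1})$ given $x_t=x$ equals $f(x)$ when $x\notin F\cap G$, and it is at most $f(x)$ otherwise. Thus $f(x_t)$ is a $[0,1]$-valued supermartingale.

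*(i)* Where $p(x)>0$, we have $f(x)=\varphi(x)$ and $Qf(x)\ge f(x)+\kappa$. Jensen's inequality gives

$$\mathbb E\big[(f(x_{t+1})-f(x_t))^2\mid x_t=x\big]\ge p(x)\big(Qf(x)-f(x)\big)^2\ge\kappa^2p(x).$$

F4 yields $\mathbb E\sum_tp(x_t)\le\kappa^{-2}$.

*(ii)* We have $s+\bar Pr\le r$ everywhere, and $Qr\le\eta$ wherever $p>0$. Hence $r(x_t)-\eta\sum_{j<t}p(x_j)$ is a supermartingale. Stop it on hitting $D\cup\{\bot\}$, where $r=1$. The hitting probability is at most $r(x)+\eta\kappa^{-2}\le2\eta\kappa^{-2}$.

*(iii)* Call a stationary policy *admissible* if, from every state, its trajectory law is absolutely continuous with respect to that of $\bar\pi$. We first show that $\pi^G$ is admissible. On the event that no progress step occurs from time $n$ onward, its law is dominated by the law of following $\pi^G$ until time $n$ and $\bar\pi$ afterwards. That law is absolutely continuous with respect to the base law, since $\pi^G(\cdot\mid x)\ll\bar\pi(\cdot\mid x)$ for all $x$. By (i), the union of these events has probability one.

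The value $f(y)$ is at most the base probability of visiting $G$ from $y$. Under the hypothesis on $x$, F1 gives $f(x_t)\to0$ almost surely under $\bar\pi$, and hence under $\pi^G$. The process $f(x_t)$, stopped on hitting $F\cap G$, is a bounded martingale. The hitting probability is therefore at least $f(x)\ge\kappa$. □

### A.3 INFINITELY MANY REPAIRS

**Proof of Proposition 1.** Put $\alpha_k=\min\{\kappa/2,\ \varepsilon2^{-k-1}\}$ for $k\ge0$. We construct increasing sets $D_k$ of finite $m$-measure, and admissible policies $\pi_k$ that equal $\bar\pi$ outside $D_k$. Start with $D_0=\emptyset$ and $\pi_0=\bar\pi$. Write $\Pr_k$ for the law of $\pi_k$ from the initial distribution, and $e_k$ for the first time outside $D_k$.

*Inductive step.* Apply Sec. 4.3 with $D=D_k$, $\eta=\alpha_k\kappa^2/2$, and target $F=F_{1+(k\bmod d)}$. By Lemma 3 and admissibility, we can choose $G_k=C^n_L$ so that its entrance time $\tau_k$ satisfies

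$$\Pr\nolimits_k(\text{survive and }\tau_k=\infty)\le\alpha_k.\tag{7}$$

Let $\pi_{k+1}$ equal $\pi^{G_k}$ on $G_k$ and $\pi_k$ elsewhere. It then agrees with $\pi^{G_k}$ everywhere outside $D_k$. By Lemma 4(ii), from each state of $G_k$ it visits $D_k$ or stops with probability at most $\alpha_k<1$.

From any state, $\pi_{k+1}$ therefore almost surely visits one of $G_k$ and $D_k$ only finitely often. From some time onward it thus follows $\pi_k$ or $\pi^{G_k}$. Both are admissible, so the domination argument in Lemma 4(iii) shows that $\pi_{k+1}$ is admissible.

Let $\tau'_k$ be the entrance time to $F\cap G_k$. By Lemma 2 and the Markov property, a base run almost surely visits only states from which $\bar\pi$ almost surely visits $G_k$ finitely often. Admissibility transfers this to $\pi_{k+1}$. Lemma 4(ii)–(iii) then gives

$$\Pr\nolimits_{k+1}(\tau_k'<\infty\mid\mathcal H_{\tau_k})\ge\kappa-\alpha_k\ge\kappa/2\qquad\text{on }\{\tau_k<\infty\}.\tag{8}$$

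Finally choose $D_{k+1}=X_{n'}\supseteq D_k\cup G_k$, with $n'>k$ so large that

$$\Pr\nolimits_{k+1}(e_{k+1}\le\tau_k<\infty)\le\alpha_k,\qquad\Pr\nolimits_{k+1}(e_{k+1}\le\tau'_k<\infty)\le\alpha_k.\tag{9}$$

This is possible because every finite path in $X$ lies in some $X_{n'}$.

*The limit policy.* The sets $D_k$ exhaust $X$, and $\pi_{k+1}=\pi_k$ on $D_k$. Define the stationary policy $\pi$ to equal $\pi_k$ on $D_k$ for every $k$. Its law agrees with $\Pr_k$ up to time $e_k$. The sets $G_k$ are pairwise disjoint, and $\tau_k\ge e_k$.

Let $\Omega_k=\{\tau_j<e_{j+1}\text{ for all }j<k\}$, an event determined by time $e_k$. The laws $\Pr_k$ and $\Pr_{k+1}$ agree up to $\tau_k$. Combining (7), the bound $\alpha_k$ on stopping from $\tau_k$ onward, and (9) gives

$$\Pr\nolimits_{k+1}(\Omega_{k+1}\text{ and survive})\ge\Pr\nolimits_k(\Omega_k\text{ and survive})-3\alpha_k .$$

Since $\Pr_\pi(\Omega_k)=\Pr_k(\Omega_k)$, Lemma 2 shows that $\Omega=\bigcap_k\Omega_k$ has $\Pr_\pi(\Omega)\ge\Pr(E)-4\varepsilon$. A run in $\Omega$ enters infinitely many disjoint sets, so it survives. It avoids $K$, where $\pi$ always stops.

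*Recurrence.* Let $\mathcal G_k=\mathcal H_{\tau_k\wedge e_{k+1}}$ and $S_k=\{\tau'_k<e_{k+1}\}$. Then $(\mathcal G_k)$ is increasing and $S_k\in\mathcal G_{k+1}$. By (8) and the agreement of the laws up to $e_{k+1}$,

$$\Pr\nolimits_\pi(S_k\mid\mathcal G_k)\ge\frac\kappa2\,\mathbf 1\{\tau_k<e_{k+1}\}-\Delta_k,\qquad\Delta_k=\Pr\nolimits_{k+1}(e_{k+1}\le\tau'_k<\infty\mid\mathcal G_k).$$

By (9), $\mathbb E_\pi\Delta_k\le\alpha_k$, so $\sum_k\Delta_k<\infty$ almost surely. On $\Omega$, the conditional probabilities therefore have infinite sum along each residue class modulo $d$. By F2, $S_k$ occurs infinitely often in each class. Since the $G_k$ are disjoint, every $F_i$ is visited infinitely often. □

### A.4 COMBINING THE CLAUSES

We now return to the original MDP.

**Proof of Lemma 5.** First suppose there are two policies $\pi_1,\pi_2$, possibly equal. Let $v_j(x)=\Pr_{\pi_j,x}(\Phi)$. Since $\Phi$ does not depend on any finite prefix, F1 gives $v_j(x_t)\to\mathbf 1_\Phi$ under $\pi_j$. For $\eta\in(0,1)$, define

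$$Y=\{v_1>1-\eta\},\qquad g_1=\frac{(v_1-1+\eta)^+}{\eta},\qquad g_2(x)=\Pr\nolimits_{\pi_2,x}(\Phi\text{ and never visit }Y).$$

Then $g_j\le v_j$, $g_1$ vanishes outside $Y$, and $g_2$ vanishes on $Y$. Put $g=g_1+g_2\le1$.

Consider the satisfying runs of the given process. Those that follow $\pi_1$ have $g_1(x_t)\to1$. For those that follow $\pi_2$, let $\xi=\sup_{t\ge T}v_1(x_t)$. If $\xi=1$, then $\sup_tg_1(x_t)=1$. If $\xi\le1-\eta$, then $g_2(x_t)\to1$ by F1. Since $\Pr(1-\eta<\xi<1)\to0$ as $\eta\downarrow0$, we can fix $\eta$ with

$$\Pr\big(\sup\nolimits_tg(x_t)=1\big)\ge\Pr(\Phi)-\varepsilon/2 .$$

For $\gamma\in(0,1)$, let $V$ be the bounded Borel solution of $V=\max\{g,\ \gamma\max_aPV\}$. It exists by contraction and F3, and it takes values in $[0,1]$. Along any controlled process, $\gamma^tV(x_t)$ is a supermartingale. Stopping when $g$ first exceeds $1-\varepsilon/4$ shows that $\mathbb EV(x_0)\ge\Pr(\Phi)-\varepsilon$ for $\gamma$ close to one.

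Let $\pi$ follow $\pi_j$ on $\Sigma_j=\{V=g_j>0\}$, and a Borel maximizer of $PV$ elsewhere. The sets $\Sigma_1\subseteq Y$ and $\Sigma_2\subseteq X\setminus Y$ are disjoint. The transition kernel $P_\pi$ satisfies

$$P_\pi V-V\ \ge\ \begin{cases}0&\text{on }\Sigma_1,\\ P_\pi(V\mathbf 1_Y)&\text{on }\Sigma_2,\\ (\gamma^{-1}-1)V&\text{elsewhere.}\end{cases}$$

The first line is Jensen's inequality for $g_1$. The second uses $V\ge g_2+V\mathbf 1_Y$, together with $P_{\pi_2}g_2=g_2$ outside $Y$. In the third case, either $V=\gamma P_\pi V$ or $V=0$.

Thus $V(x_t)$ is a bounded submartingale under $\pi$, with finite expected total drift. On $\{\lim_tV(x_t)>0\}$, the run almost surely makes finitely many visits outside $\Sigma_1\cup\Sigma_2$ and finitely many moves from $\Sigma_2$ into $Y$. It therefore eventually remains in one $\Sigma_j$.

On the event that it remains there from time $n$, its law is dominated by that of switching to $\pi_j$ at time $n$. Hence $v_j(x_t)\to\mathbf 1_\Phi$ on this event. Since $v_j\ge V$ on $\Sigma_j$, $\Phi$ holds. Consequently

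$$\Pr\nolimits_\pi(\Phi)\ge\Pr\nolimits_\pi\big(\lim\nolimits_tV(x_t)>0\big)\ge\mathbb EV(x_0)\ge\Pr(\Phi)-\varepsilon.$$

With more than two policies, condition on the choice being one of the first two, if this event has positive probability, and view the process from time $T$. The case just proved replaces those two policies by one, with arbitrarily small loss. Induction completes the proof. □

**Proof of Theorem 1.** Assume $\varepsilon<1$, and let

$$E_j=\{x_t\notin K_j\text{ and }q^F_{t,L}\ge c\text{ for all }t\ge T_0\text{ and }F\in\mathcal F_j\}.$$

For large $L,T_0$ and small $c>0$, we have $\Pr_\sigma(\bigcup_jE_j)\ge U(\sigma)-\varepsilon$. Every event can be approximated in probability by events with a finite horizon. Hence there are $T\ge T_0$ and an $\mathcal H_T$-measurable partition $(\Gamma_j)$ with

$$\sum_j\Pr\nolimits_\sigma(\Gamma_j\cap E_j)\ge U(\sigma)-2\varepsilon .$$

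For each $\Gamma_j$ of positive probability, the process from time $T$, conditioned on $\Gamma_j$, is a controlled process. The conditioning does not change $q^F_{t,L}$ for $t\ge T$. Proposition 1 gives a stationary policy $\pi_j$ that satisfies clause $j$, from the conditional law of $x_T$, with probability at least $\Pr_\sigma(E_j\mid\Gamma_j)-4\varepsilon$.

Following $\sigma$ until time $T$, and then $\pi_j$ on $\Gamma_j$, satisfies $\Phi$ with probability at least $U(\sigma)-6\varepsilon$. Lemma 5 gives a stationary policy with $B(\pi)\ge U(\sigma)-7\varepsilon$. Rescaling $\varepsilon$ proves the theorem. □

**Proof of Corollary 1.** Stationary policies have finite memory. By Theorem 1, it is therefore enough to show that $U(\sigma)=B(\sigma)$ for every finite-memory $\sigma$.

The state and the memory value $\ell$ together form a Markov chain. Its kernel is bounded by the product of $\nu$ and counting measure. For a target $F$, let $u_L(x,\ell)=\Pr_{x,\ell}(L<W_0^F<\infty)$. Since $u_L\downarrow0$, we have $\delta_L:=\sum_\ell\int u_L(x,\ell)\,\nu(dx)\to0$. The Markov property gives

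$$q^F_{t,L+1}\ge\Pr(W^F_{t+1}<\infty\mid\mathcal H_t)-\delta_L\ge\Pr(\mathrm{Inf}(F)\mid\mathcal H_t)-\delta_L .$$

By F1, $F$ is uniformly reachable almost surely on $\mathrm{Inf}(F)$. □

### A.5 THE CLONING THRESHOLD

**Proof of Theorem 2.** *(i)* By induction on $t$, the triple $(x_t,a_t,x_{t+1})$ has the same law under $\sigma$ and $\bar\sigma$. Let $h_t(x)$ be the probability that $\bar\sigma$, started from $x$ at time $t$, never visits $F$. Under $\bar\sigma$, the process $h_t(x_t)$ is a $[0,1]$-valued submartingale whose mean tends to $1-B(\bar\sigma)$.

Put $\delta_t=h_{t+1}(x_{t+1})-h_t(x_t)$ and $\mathcal E_k=\sum_{t\in I_k}\mathbb E\delta_t^2$. These expectations are the same under both policies, and $\sum_k\mathcal E_k\le1$ by F4.

Let $t_k$ be the first time in $I_k$. Every $h_t$ vanishes on $F$, so a run that visits $F$ during $I_k$ has $h_{t_k}(x_{t_k})\le\sum_{t\in I_k}|\delta_t|$. Taking expectations under $\sigma$ and applying Cauchy–Schwarz gives

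$$\mathbb Eh_{t_k}(x_{t_k})\le1-p_k+\sqrt{L_k\mathcal E_k}.$$

Since $\sum_k1/L_k=\infty$ and $\sum_k\mathcal E_k<\infty$, we have $L_k\mathcal E_k\to0$ along a subsequence. Passing to the limit along it yields $1-B(\bar\sigma)\le1-\liminf_kp_k$.

*(ii)* Let $X=\mathbb R/\mathbb Z$, $A=[-1,1]$, and $x_{t+1}=x_t+a_t$, with $x_0$ uniform. Let $F$ be a closed arc of length $\eta$. The policy $\sigma$ draws one fair sign $\xi$ and plays $\xi/L_k$ throughout $I_k$. It visits $L_k$ equally spaced points in that window. Since $L_k\to\infty$, we have $p_k=1$ for all large $k$.

Each $x_t$ is uniform and independent of $\xi$. The clone therefore draws a fresh fair sign at every step. Its increments have total variance $\sum_kL_k\cdot L_k^{-2}<\infty$, so its state converges almost surely. The limit is uniform, because $x_0$ is uniform and independent of the increments. The boundary of $F$ has measure zero, and hence $B(\bar\sigma)=\eta$. □
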